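# A Vertex-and-Edge Proof of the Infinity-Norm Separation Theorem for Bounded Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short geometric proof of Erdogan's separation theorem is presented. The theorem concerns noiseless, exactly whitened mixtures of independent sources whose supports lie in a common origin-centered square and contain its corners. It states that the unitary matrices minimizing the peak real-part magnitude of the outputs are exactly those that recover the sources up to order and phase multiples of $\pi/2$. The original proof evaluates the cost as an induced matrix norm and then applies the equality case of the $\ell_1$–$\ell_2$ inequality. Our proof needs neither step. Since a unitary map preserves distances, an optimal one sends the vertices of the source cube to vertices, and therefore its edges to edges. For $p$ sources, the argument inspects only $2p+2$ fixed source vectors.

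*Index Terms*—Blind source separation, bounded sources, hypercube, independent component analysis, infinity norm.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $j$ | Imaginary unit. |
| $\mathbf A^T,\ \mathbf A^H$ | Transpose and conjugate transpose. |
| $\mathbf e_k,\ \mathbf 1$ | $k$th standard basis vector and all-ones vector. |
| $\Re,\ \Im$ | Entrywise real and imaginary parts. |

Lengths and distances are Euclidean. The *real coordinates* of a vector in $\mathbb C^p$ are the $2p$ real and imaginary parts of its entries.

## I. INTRODUCTION

Blind source separation seeks to undo an unknown linear mixing of signals. Once the mixtures are whitened, only a unitary factor remains to be found. For bounded sources such as square QAM signals, Erdogan [1, Theorem 1] showed that this factor can be identified by minimizing the peak magnitude of the real parts of the outputs.

The earlier work closest to this result falls into three groups.

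1) *Evaluation of the cost:* The proof in [1, Appendix I] is the simplest earlier proof known to us. It matches a source vector to the sign pattern of each row of the overall mapping, obtains the cost as an induced matrix norm, and minimizes that norm through the equality case of $\|\cdot\|_1\ge\|\cdot\|_2$.

2) *Volume criteria:* Later methods optimize a determinant or a volume ratio without a unitary constraint. Their guarantees rest on the presence of all vertices of the source cube [2], on a scattering condition involving its inscribed ball [3], or on conditions on a binary symbol matrix [4].

3) *Finite alphabets:* Talwar, Viberg, and Paulraj [5] proved identifiability up to signs and order when both the sources and their estimates are binary. Meng, Dowlut, and Davidson [6] recovered the rotation from the vertices of the hypercube formed by whitened BPSK data.

Our proof rests on two facts about a cube centered at the origin.

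1) The vertices are its points farthest from the origin.
2) Two vertices are one side length apart only if they are the ends of an edge.

The first fact turns the bound on the peak output into the statement that vertices go to vertices. The second then gives the columns of the overall mapping. That an isometry of a cube permutes its axes is classical [7], and the second step is in the spirit of [5] and [6]. Our contribution is the observation that these facts give the whole of the theorem in [1], with no formula for the cost. No outside result is used.

Section II fixes the setup. Section III states the theorem and compares the two arguments, Section IV gives two examples, and Section V concludes. The complete proof is in Appendix I. Appendix II is a separate supplement on a weaker corner assumption.

## II. NOTATION AND PRELIMINARIES

### A. Blind Source Separation Setup

We work in the setting of [1].

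1) The sources $s_1,\dots,s_p$ are independent, with zero mean and unit variance. For a common $M>0$,
$$\sup\Re s_k=\sup\Im s_k=-\inf\Re s_k=-\inf\Im s_k=M. \tag{1}$$
The closed support of each source contains the corners $\pm M\pm jM$.

2) The observation is $\mathbf y=\mathbf H\mathbf s$. It is whitened by a matrix $\mathbf W_{\rm pre}$ such that $\mathbf C=\mathbf W_{\rm pre}^T\mathbf H$ is a $p\times p$ unitary matrix.

3) A unitary separator $\Theta$ produces the output $\mathbf z=\mathbf G\mathbf s$, where $\mathbf G=\Theta^T\mathbf C$. As $\Theta$ ranges over all unitary matrices, so does $\mathbf G$.

In the real case, the sources and matrices are real, and only the conditions on $\Re s_k$ in (1) are imposed. Each closed support then contains $\pm M$.

### B. The Source Cube

Let $\mathcal Q\subset\mathbb C^p$ be the cube of vectors whose real coordinates all lie in $[-M,M]$. Its *vertices* are the vectors whose real coordinates all equal $\pm M$. By independence, the support $\mathcal S$ of $\mathbf s$ is the product of the source supports. Hence $\mathcal S$ lies in $\mathcal Q$ and contains every vertex.

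The two facts of Section I take the following form.

**F1)** *A point of $\mathcal Q$ that is as long as a vertex is a vertex.* Indeed, $2p$ squares, each at most $M^2$, can sum to $2pM^2$ only if each equals $M^2$.

**F2)** *Two vertices at distance $2M$ differ in exactly one real coordinate.* Indeed, each coordinate in which they differ adds $(2M)^2$ to the squared distance.

We single out one vertex and $p$ of its neighbors:
$$\mathbf v_0=M(1+j)\mathbf 1,\qquad \mathbf v_k=\mathbf v_0-2M\mathbf e_k,\quad k=1,\dots,p. \tag{2}$$

## III. $\ell_\infty$ NORM-BASED BLIND SOURCE SEPARATION

The criterion of [1] is
$$\text{minimize}\quad J(\mathbf G)=\sup_{\mathbf s\in\mathcal S}\|\Re\{\mathbf G\mathbf s\}\|_\infty\quad\text{subject to}\quad\Theta^H\Theta=\mathbf I. \tag{Problem 1}$$

**Theorem 1 (Erdogan [1]):** Under the assumptions of Section II-A, $\Theta$ is a global minimizer of Problem 1 if and only if
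$$\Theta^T\mathbf C=\mathbf D\mathbf E, \tag{3}$$
where $\mathbf E$ is a permutation matrix and $\mathbf D$ is diagonal with diagonal entries in $\{1,-1,j,-j\}$. The minimum value is $M$. In the real case, the same holds with diagonal entries in $\{1,-1\}$.

Appendix I contains the proof.¹

For comparison, the argument in [1] first establishes, for every row $l$, the identity
$$\sup_{\mathbf s\in\mathcal S}|\Re z_l|=M\sum_{k=1}^p\big(|\Re G_{lk}|+|\Im G_{lk}|\big), \tag{4}$$
using a test vector that depends on the row. It then restates Problem 1 as a matrix norm minimization and solves that problem by comparing $\ell_1$ and $\ell_2$ norms.

That proof is already short, so the gain lies in the steps removed. Appendix I has no counterpart of (4), no choice of signs depending on $\mathbf G$, no sum over the entries of $\mathbf G$, and no $\ell_1$ or induced norm. It applies preservation of distance twice, once to a vertex and once to an edge.

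Because the test vectors are fixed, the same proof gives a statement in which independence plays no part.

**Corollary 1:** Let $\mathcal S$ be any subset of $\mathcal Q$ that contains the $2p+2$ points
$$\mathcal T=\{\mathbf v_k,\ j\mathbf v_k:\ k=0,\dots,p\}.$$
Then the unitary minimizers of $J$ are exactly the matrices $\mathbf D\mathbf E$ in (3).

In particular, the finite-window criterion [1, Problem 2] separates exactly when the data are noiseless, the whitening is exact, and the source vectors in the window include $\mathcal T$. We make no claim about how often a random window does so.

¹ Our copy of [1] displays the phases in the theorem as multiples of $2\pi/3$. Its proof and its discussion both give multiples of $\pi/2$, as stated here. The same copy writes the corners as $\pm M+jM$, although its proof needs all four (see Example 2). Appendix II covers the literal two-corner reading as well.

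## IV. EXAMPLES

*Example 1:* This example shows that the vertex argument is not a rewording of the row-by-row argument. Let $p\ge5$ and $\mathcal S=\mathcal T$. Consider the unit row $\mathbf g^T$ with entries $g_k=p^{-1/2}e^{j2\pi k/p}$. Its entries sum to zero, so
$$\mathbf g^T\mathbf v_0=0,\qquad |\mathbf g^T\mathbf v_k|=2M/\sqrt p<M,\quad k=1,\dots,p.$$
This row mixes all the sources, yet its peak output is *smaller* than that of a separating row. Thus (4) and the resulting lower bound for each row both fail. The convex hull of $\mathcal T$ lies in the slab $|\Re\{\mathbf g^T\mathbf s\}|\le 2M/\sqrt p$, so it does not contain the inscribed ball of $\mathcal Q$ as required in [3]. Corollary 1 applies nevertheless.

*Example 2:* This example shows that the proof in [1] relies on more than the two corners $\pm M+jM$. Let two independent sources take the values $M(1+j)$, $M(-1+j)$, and $-jM$ with probabilities $1/4$, $1/4$, and $1/2$, where $M=\sqrt{2/3}$. They have zero mean and unit variance, and they satisfy (1). Take
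$$\mathbf G=\frac12\begin{bmatrix}1-j&1+j\\1+j&1-j\end{bmatrix}.$$
Each $\Re z_l$ is the sum of two independent terms, with values in $\{M,0,-M/2\}$ and $\{0,-M,M/2\}$. Its peak magnitude is therefore $3M/2$, whereas (4) gives $2M$.

## V. CONCLUSION

For independent sources whose supports lie in a common origin-centered square and contain its corners, the separation theorem of [1] follows from the fact that a unitary map preserves distances. The cost never has to be evaluated, and $2p+2$ source vectors suffice for the argument. Like the original theorem, the result concerns global minimizers under exact whitening and without noise. It does not address the convergence of an adaptive algorithm.

## APPENDIX I
## PROOF OF THEOREM 1

A matrix $\mathbf D\mathbf E$ as in (3) permutes the real coordinates up to sign, so $J(\mathbf D\mathbf E)\le M$. Conversely, let $\mathbf G$ be unitary with $J(\mathbf G)\le M$.

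*Vertices go to vertices.* If $\mathbf v$ is a vertex, then so is $j\mathbf v$. The entries of both $\Re\{\mathbf G\mathbf v\}$ and $\Im\{\mathbf G\mathbf v\}=-\Re\{\mathbf G(j\mathbf v)\}$ therefore lie in $[-M,M]$. So $\mathbf G\mathbf v$ is in $\mathcal Q$. It is as long as $\mathbf v$, so it is a vertex by F1. In particular, $J(\mathbf G)=M$.

*Edges go to edges.* The vertices $\mathbf G\mathbf v_0$ and $\mathbf G\mathbf v_k$ are at distance $2M$. By F2, their difference $2M\mathbf G\mathbf e_k$ has a single nonzero real coordinate, equal to $\pm2M$. Each column of $\mathbf G$ is thus $\pm\mathbf e_l$ or $\pm j\mathbf e_l$ for some $l$. Orthogonal columns have different $l$, so $\mathbf G=\mathbf D\mathbf E$.

Hence the minimum is $M$, and it is attained exactly at the matrices (3). ∎

In the real case, use the cube $[-M,M]^p$ and $\mathbf v_0=M\mathbf 1$, and omit everything involving $j$. For Corollary 1, the first step is needed only for $\mathbf v_0,\dots,\mathbf v_p$, so the proof applies unchanged.

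## APPENDIX II
## SOURCES WITH ONLY TWO CORNERS

This appendix is not used above. It treats a weaker hypothesis under which, by Example 2, the identity (4) is false.

**Proposition 1:** Keep the assumptions of Section II-A for complex sources, but require only the two corners $\pm M+jM$ to lie in each support. Then the conclusion of Theorem 1 still holds.

*Proof:* The variances will not be used, so we rescale to $M=1$. By (1), $J(\mathbf D\mathbf E)=1$. It remains to show that a unitary $\mathbf G$ with $J(\mathbf G)\le1$ has the form (3).

Fix a row $l$, and let $K$ be the set of indices of its nonzero entries. For $k\in K$, write $G_{lk}=a_k-jb_k$ and put
$$t_k(s)=\Re\{G_{lk}s\}=a_k\Re s+b_k\Im s.$$
Let $-\alpha_k$ and $\beta_k$ be the minimum and maximum of $t_k$ on the support of $s_k$. Independence and $J(\mathbf G)\le1$ give
$$\sum_{k\in K}\alpha_k\le1,\qquad\sum_{k\in K}\beta_k\le1. \tag{5}$$

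The support contains $\pm1+j$. By (1) and compactness, it also contains a point $\tau-j$ with $\tau\in[-1,1]$. These three points are not collinear, so $t_k(s_k)$ is not constant. Since it has zero mean, $\alpha_k>0$ and $\beta_k>0$.

The interval $[-\alpha_k,\beta_k]$ contains $t_k(\pm1+j)=b_k\pm a_k$. It also contains $t_k(\tau-j)$ and, by convexity, $t_k(\tau+j)$, and these two values differ by $2b_k$. Therefore
$$|a_k|+|b_k|\le\max(\alpha_k,\beta_k),\qquad \max(|a_k|,|b_k|)\le\frac{\alpha_k+\beta_k}{2}. \tag{6}$$

Suppose that $K$ has at least two elements. Then (5) and positivity give $\max(\alpha_k,\beta_k)<1$ for every $k\in K$. Using (6) and then (5),
$$1=\sum_{k\in K}(a_k^2+b_k^2)\le\sum_{k\in K}(|a_k|+|b_k|)\max(|a_k|,|b_k|)<\sum_{k\in K}\frac{\alpha_k+\beta_k}{2}\le1,$$
which is impossible.

So $K=\{k\}$, and (5) and (6) give $|a_k|+|b_k|\le1=a_k^2+b_k^2$. Squaring yields $a_kb_k=0$, so $G_{lk}\in\{\pm1,\pm j\}$. This holds for every row, and orthogonality of the rows gives (3). ∎
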